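\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bfi}{\bfseries\itshape}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\textbf{The capacity of state-affine reservoir computers: a critical Hankel exponent and quasi-polynomial bounds on the number of neurons}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the number $N(\epsilon)$ of neurons that a state-affine system with linear readout needs in order to approximate a fading memory filter with bounded inputs to uniform accuracy $\epsilon$. The filters considered forget exponentially fast, and their Hankel matrix is entrywise within $O(r^{-\alpha})$ of rank $r$. The exponent $\alpha=1/2$ is shown to be critical. For $\alpha\le 1/2$ the worst case is $\log N=(1/\epsilon)^{1/\alpha+o(1)}$. For $\alpha>1/2$ every such filter has $\log N=O((\log 1/\epsilon)^{1+\beta})$, with $\beta=\log_2\frac{2\alpha}{2\alpha-1}$. This value of $\beta$ is optimal up to a factor $8$, and up to a factor $1+o(1)$ as $\alpha\to\infty$. In mean square, polynomially many neurons suffice for every first-order Markov input, while these lower bounds persist for one stationary second-order Markov input.
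\end{abstract}

\section{Introduction}

A {\bfi non-homogeneous state-affine system (SAS)} with $N$ {\bfi neurons} is a reservoir computer of the form
\begin{equation}\label{sas}
\left\{
\begin{aligned}
\mathbf{x}_t&=p(z_t)\mathbf{x}_{t-1}+q(z_t),\\
y_t&=\mathbf{W}^\top\mathbf{x}_t,
\end{aligned}
\right.
\end{equation}
where $z_t\in[-1,1]$ is the input, $\mathbf{x}_t\in\R^N$ is the state, and $p$ and $q$ are polynomials with matrix and vector coefficients. Grigoryeva and Ortega \cite{GO} proved that these systems uniformly approximate every filter with fading memory, for deterministic and for almost surely bounded stochastic inputs. They single out two problems for a learning paradigm. One is {\bfi universality}, which their theorem settles. The other is {\bfi capacity}: how large is the error in a given task for a system of a given size? Their proof rests on the Stone-Weierstrass theorem and gives no such estimate. This paper is about the capacity problem.

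For linear filters the answer is read from the {\bfi Hankel matrix}, which records how the past of the input influences later outputs. Its rank is the dimension of a minimal realization, its singular values are the optimal model reduction errors in the Hankel norm \cite{AAK}, and their algebraic decay is equivalent to an algebraic approximation rate \cite{Pe}. The first of these facts survives for nonlinear filters: a finite Hankel rank characterizes the filters with an exact finite-dimensional state-affine realization \cite{Fl,So}, also for semi-infinite inputs \cite{DOPR}. The uniform distance $d_r$ from the Hankel matrix to rank $r$ is therefore a lower bound for the error of any SAS with fewer than $r$ neurons. The difficulty lies in the converse. A small $d_r$ says that at each time the past can be summarized by $r$ numbers, but not that these summaries can be updated linearly.

We study this converse for filters that forget exponentially fast and satisfy $d_r=O(r^{-\alpha})$, with no regularity beyond continuity in each input. Our main result, Theorem \ref{main}, describes the worst-case number $N$ of neurons needed for accuracy $\epsilon$:
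\[
\begin{array}{ll}
0<\alpha\le 1/2: & \log N=(1/\epsilon)^{1/\alpha+o(1)},\\[4pt]
\alpha>1/2: & (\log 1/\epsilon)^{1+\kappa-o(1)}\le\log N\le C(\log 1/\epsilon)^{1+\beta},\qquad \beta=\log_2\dfrac{2\alpha}{2\alpha-1}.
\end{array}
\]
Here $\kappa\ge\beta/8$, and $\kappa/\beta\to1$ as $\alpha\to\infty$. The cost thus drops from exponential to quasi-polynomial exactly at $\alpha=1/2$ and, unlike in the linear theory, it is not polynomial for any $\alpha$.

Existing rates for nonlinear reservoirs assume an integral or Volterra representation of the target \cite{GGO,CGGOT}. Bounds in terms of the Hankel matrix are available in Euclidean norms, for tensor trains \cite{Os} and for weighted automata \cite{BPP}, and they rely on orthogonal projections having norm one. The closest results in other norms are those of Savostyanov \cite{Sa}, on cross interpolation in the entrywise norm, and of Guth Jarkovsk\'y, Moln\'ar, Schuch, and Cirac \cite{GMSC}, on the trace norm. Both merge approximations along a binary tree, and we take that device from them. For memory $L$ and rank $r$ they lose a factor of at least $r^{\log_2L}$, so bounds of that form say nothing about $d_r=O(r^{-\alpha})$ once $L>2^\alpha$. Our upper bound comes from a gluing lemma whose loss does not depend on the ranks of the two approximations being merged. The lower bound for $\alpha>1/2$ comes from a recursive construction that controls $d_r$ for all $r$ at once.

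The rest of the paper has three main sections:
\begin{itemize}
\item Section \ref{prelim} introduces the Hankel widths and relates SAS to arrays of low rank.
\item Section \ref{det} contains the main theorem and the two results from which it is derived.
\item Section \ref{sto} treats the mean square error with stochastic inputs. First-order Markov inputs need only polynomially many neurons, whereas one second-order Markov input already gives the lower bounds above.
\end{itemize}
The proofs are in the appendices.

\section{Notation, definitions, and preliminary results}\label{prelim}

\paragraph{Filters and fading memory.}
Let $I:=[-1,1]$ and $\Z_-:=\{\ldots,-1,0\}$. The symbol $\|\cdot\|_\infty$ always denotes the supremum of the absolute values of a function or of the entries of a matrix. We identify a causal, time-invariant filter with its functional $H:I^{\Z_-}\to\R$. It has the {\bfi fading memory property} \cite{BC,GO} when $H$ is continuous for the norm $\|{\bf z}\|_w:=\sup_{t\le0}2^t|z_t|$ or, equivalently, for the product topology. We put
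\[
\omega_H(L):=\sup\{|H({\bf z})-H({\bf z}')|\ :\ z_t=z'_t\text{ for }-L<t\le0\}.
\]
We say that $H$ has {\bfi memory} $L$ if $\omega_H(L)=0$, and that it {\bfi forgets exponentially} if $\omega_H(L)=O(\lambda^L)$ for some $\lambda<1$.

\paragraph{Approximation errors.}
When $\max_{z\in I}\|p(z)\|_2<1$, the system \eqref{sas} determines a fading memory functional $H^{p,q}_{\bf W}$ \cite{GO}. We define
\[
e_N(H):=\inf\|H-H^{p,q}_{\bf W}\|_\infty,\qquad N_H(\epsilon):=\min\{N\ge1: e_N(H)\le\epsilon\},
\]
where the infimum runs over these systems with at most $N$ neurons. As in \cite{GO}, the degrees of $p,q$ and the norm of ${\bf W}$ are not restricted.

\paragraph{Hankel widths.}
The {\bfi Hankel matrix} of $H$ has a row for each finite word ${\bf w}$ over $I$, possibly empty, and a column for each ${\bf z}\in I^{\Z_-}$. Its entry is $H({\bf z}{\bf w})$, where ${\bf z}{\bf w}$ is ${\bf z}$ followed by ${\bf w}$.

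\begin{definition}
The {\bfi Hankel widths} of $H$ are
\[
d_r(H):=\inf_{\phi_i,\psi_i}\ \sup_{{\bf w},{\bf z}}\Big|H({\bf z}{\bf w})-\sum_{i=1}^r\phi_i({\bf w})\psi_i({\bf z})\Big|,\qquad r\ge0,
\]
where $\phi_i,\psi_i$ are arbitrary real functions. For $\alpha>0$, $\mathcal H_\alpha$ is the set of fading memory functionals that forget exponentially and satisfy $d_r(H)=O(r^{-\alpha})$.
\end{definition}

For every $L\ge0$, the output of \eqref{sas} can be written as
\begin{equation}\label{product}
y_0=({\bf W}^\top,0)\,\widehat p(z_0)\cdots\widehat p(z_{1-L})\begin{pmatrix}{\bf x}_{-L}\\1\end{pmatrix},\qquad
\widehat p:=\begin{pmatrix}p&q\\0&1\end{pmatrix}.
\end{equation}
Its Hankel matrix hence has rank at most $N+1$, and $d_{N+1}(H)\le e_N(H)$ for every $H$.

\paragraph{Arrays.}
An {\bfi array} of length $L$ is a function $f:X^L\to\R$, with $X$ finite. Its {\bfi unfolding} at the {\bfi cut} $k\in\{0,\ldots,L\}$ is the matrix of its values with rows indexed by $(x_1,\ldots,x_k)$ and columns by $(x_{k+1},\ldots,x_L)$. We denote its rank by $\rk_kf$ and put
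\[
\delta_r(f):=\max_k\ \min\{\|f-g\|_\infty:\rk_kg\le r\}.
\]
The {\bfi truncation} of $H$ is $H_L(x_1,\ldots,x_L):=H(\ldots,0,0,x_L,\ldots,x_1)$. For finite $X\subset I$, the unfoldings of $H_L|_{X^L}$ are submatrices of the Hankel matrix, so
\begin{equation}\label{restriction}
\delta_r(H_L|_{X^L})\le d_r(H).
\end{equation}

\begin{lemma}\label{realization}
Let $L,r\ge1$.
\begin{description}
\item[(i)] Let $M_1,\ldots,M_L$ be polynomial matrices with at most $r$ rows and columns whose product is a scalar. Then $M_1(z_0)M_2(z_{-1})\cdots M_L(z_{1-L})$ is the functional of a SAS with at most $Lr$ neurons and $\max_I\|p\|_2<1$.
\item[(ii)] Let $H$ have fading memory. Suppose that for every finite $X\subset I$ there is an array $g$ with $\|H_L|_{X^L}-g\|_\infty\le\eta$ and $\rk_kg\le r$ for all $k$. Then $e_{Lr}(H)\le\eta+\omega_H(L)$.
\end{description}
\end{lemma}

\section{Capacity results in the deterministic setup}\label{det}

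For $\alpha>1/2$ we write $\beta=\beta(\alpha):=\log_2\frac{2\alpha}{2\alpha-1}$. Asymptotic statements about $N_H(\epsilon)$ refer to $\epsilon\to0$, with $\alpha$ and $H$ fixed.

\begin{theorem}[Capacity of SAS reservoir computers]\label{main}
\
\begin{description}
\item[(i)] Let $0<\alpha\le1/2$. Every $H\in\mathcal H_\alpha$ satisfies $\log N_H(\epsilon)\le(1/\epsilon)^{1/\alpha+o(1)}$. Some $H\in\mathcal H_\alpha$, with memory $3$, satisfies $\log N_H(\epsilon)\ge(1/\epsilon)^{1/\alpha-o(1)}$.
\item[(ii)] Let $\alpha>1/2$. Every $H\in\mathcal H_\alpha$ satisfies
\[
\log N_H(\epsilon)=O\big((\log1/\epsilon)^{1+\beta(\alpha)}\big).
\]
\item[(iii)] There are numbers $\kappa(\alpha)\ge\beta(\alpha)/8$, with $\kappa(\alpha)/\beta(\alpha)\to1$ as $\alpha\to\infty$, such that for each $\alpha>1/2$ some $H\in\mathcal H_\alpha$ satisfies
\[
\log N_H(\epsilon)\ge(\log1/\epsilon)^{1+\kappa(\alpha)-o(1)}.
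\]
\end{description}
\end{theorem}

\subsection{Approximate realization above the critical exponent}

The following lemma produces a matrix that takes its columns from the span of one approximation and its rows from the span of another.

\begin{lemma}[Two-sided gluing]\label{gluing}
Let $G_0,G_1,G_2$ be real matrices of the same size, with $G_0$ of rank at most $r$. There is a matrix $Y$ such that
\[
\|G_1YG_2-G_0\|_\infty\le\sqrt r\,\big(\|G_1-G_0\|_\infty+\|G_2-G_0\|_\infty\big).
\]
\end{lemma}

The factor $\sqrt r$ is the one that the Kadec-Snobar theorem \cite{KS} gives for a single projection. Here it pays for both sides, and the ranks of $G_1$ and $G_2$ play no role. Two approximations of very large rank can therefore be merged through a third one of much smaller rank. This raises the error to the power $1-1/(2\alpha)$, and $\lceil\log_2L\rceil$ rounds of merging give the next result.

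\begin{theorem}[Approximate realization]\label{direct}
Let $\alpha>1/2$ and let $H$ be a fading memory functional with $d_r(H)\le K(r+1)^{-\alpha}$ for all $r\ge0$. Then, for all $L,r\ge1$,
\[
e_{Lr}(H)\le25^\alpha K\,r^{-\alpha/(2L)^{\beta}}+\omega_H(L).
\]
\end{theorem}

\begin{remark}\normalfont
For $\alpha>1/2$, every finite-memory element of $\mathcal H_\alpha$ is thus approximated at an algebraic rate. By Theorem \ref{main}{\bf (i)}, at $\alpha=1/2$ the rate can be logarithmic already for memory $3$.
\end{remark}

\subsection{Filters with small Hankel widths that need many neurons}

The lower bounds use inputs that alternate between two letters. For ${\bf u},{\bf v}\in\{0,1\}^D$, let $\langle{\bf u},{\bf v}\rangle:=\sum_iu_iv_i\in\{0,\ldots,D\}$.

\begin{definition}
An {\bfi $(L,D)$-parity array} is an array $F$ of length $L\ge2$ over $\{0,1\}^D$ such that $\|F\|_\infty\le1$ and
\[
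\big|F({\bf u},{\bf v},{\bf u},{\bf v},\ldots)-(-1)^{\langle{\bf u},{\bf v}\rangle}\big|\le1/4\qquad\text{for all }{\bf u},{\bf v}.
\]
\end{definition}

By \eqref{product}, a SAS needs about $2^{D/L}$ neurons to approximate such an array. The task is to define $F$ on the remaining inputs so that all the numbers $\delta_r(F)$ are small.

\begin{proposition}\label{hard}
Let $\alpha>1/2$. Let $m,\ell\ge2$ and $h>(2\alpha-1)(m-1)$ be integers, and put $b:=2^{\ell+4}$. There are constants $C$ and
\[
\Lambda\ge1+\frac{(m-1)(\ell-1)}{h+\ell},
\]
depending only on $\alpha,m,\ell,h$, with the following property. For all integers $n\ge C$ and $P\ge1$, and with $E:=P(h+\ell)^n$, there is an $(L,D)$-parity array $F$ such that
\[
L\le Cb^n,\qquad D=E(b\Lambda)^n,\qquad \delta_r(F)\le\exp(CE\log^3D)\,(r+1)^{-\alpha}\quad\text{for all }r\ge0.
\]
The last bound also holds for cuts placed between two bits of a letter.
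\end{proposition}

Up to logarithmic factors, the widths of $F$ suggest that $\log N$ should be of order $E$, whereas $D/L$ is at least of order $E\Lambda^n$. Theorem \ref{main}{\bf (iii)} follows with $\kappa=\log_b\Lambda$.

The class $\mathcal H_\alpha$ prescribes no modulus of continuity in the individual inputs, and the examples in Theorem \ref{main} use this freedom. The next corollary shows that neither faster decay of the widths nor Lipschitz continuity is enough to restore algebraic rates.

\begin{corollary}\label{variants}
\
\begin{description}
\item[(i)] There is $H\in\bigcap_{\alpha>0}\mathcal H_\alpha$ with $\limsup_{N\to\infty}N^ce_N(H)=\infty$ for every $c>0$.
\item[(ii)] For each $\alpha>1/2$ there is $H\in\mathcal H_\alpha$ that is Lipschitz for $\|\cdot\|_w$ and satisfies, with $\kappa=\kappa(\alpha)$,
\[
\log N_H(\epsilon)\ge(\log1/\epsilon)^{1+\kappa/(2+\kappa)-o(1)}.
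\]
\end{description}
\end{corollary}

\section{Capacity results in the stochastic setup}\label{sto}

Let ${\bf Z}=(Z_t)_{t\le0}$ be a process with values in $I$. We define $e_N^{\bf Z}(H)$ and $N_H^{\bf Z}(\epsilon)$ as before, using the error $\|H({\bf Z})-H^{p,q}_{\bf W}({\bf Z})\|_{L^2}$. The approximating system may depend on the law of ${\bf Z}$. Since $e^{\bf Z}_N\le e_N$, the upper bounds of Section \ref{det} hold for every such process. Whether they can be improved depends on the dependence structure of the input.

\paragraph{First-order Markov inputs.}
In this case the sequential projection argument for tensor trains \cite{Os} can be adapted, and there is no critical exponent.

\begin{theorem}\label{markov}
Let ${\bf Z}$ be a first-order Markov chain with values in $I$, not necessarily stationary, and let $H$ have fading memory. Then $e^{\bf Z}_{Lr}(H)\le L\,d_r(H)+\omega_H(L)$ for all $L,r\ge1$. In particular, for every $\alpha>0$ and $H\in\mathcal H_\alpha$,
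\[
N^{\bf Z}_H(\epsilon)=O\big(\epsilon^{-1/\alpha}(\log1/\epsilon)^{1+1/\alpha}\big).
\]
\end{theorem}

\paragraph{A second-order Markov input.}
Let $U_t$ be uniform on $I$ and let $\xi_t$ be fair coin tosses, all independent. The rule
\begin{equation}\label{sticky}
Z_t=Z_{t-2}\ \text{ if }\xi_t=1,\qquad Z_t=U_t\ \text{ if }\xi_t=0,
\end{equation}
almost surely determines a stationary, second-order Markov chain with uniform marginals.

\begin{theorem}\label{secondorder}
For the process \eqref{sticky}, all the statements of Theorem \ref{main} hold with $N_H^{\bf Z}$ in place of $N_H$, and with the same examples.
\end{theorem}

\section{Conclusion}

For filters that forget exponentially, Hankel widths of order $r^{-\alpha}$ guarantee state-affine approximations of quasi-polynomial size exactly when $\alpha>1/2$, and they never guarantee polynomial size. The obstruction disappears in mean square for first-order Markov inputs, and it is present for an input that merely tends to repeat its value from two steps earlier.

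Two questions remain. For fixed $\alpha>1/2$ we have located the optimal exponent only between $1+\kappa(\alpha)$ and $1+\beta(\alpha)$. Also, our upper bounds count neurons, and do not control the degrees of the polynomials, the size of the readout, or the cost of training.

\section{Appendices}

\subsection{Proof of Lemma \ref{realization}}

{\bf (i)} Take the state $({\bf x}^1,\ldots,{\bf x}^L)$, with ${\bf x}^L_t=M_L(z_t)$ and ${\bf x}^k_t=M_k(z_t){\bf x}^{k+1}_{t-1}$ for $k<L$. The scalar ${\bf x}^1_0$ is the required product. Multiplying every $M_k$ by a small $c>0$ and the readout by $c^{-L}$ gives $\max_I\|p\|_2<1$.

{\bf (ii)} Let $X$ be a fine grid containing $\pm1$. An array whose unfoldings have rank at most $r$ factors as $g(x)=M_1(x_1)\cdots M_L(x_L)$, with matrices of size at most $r$ \cite[Theorem 2.1]{Os}. Extend each $M_k$ to $I$ by piecewise linear interpolation. The product is then a convex combination of the values of $g$ at neighboring grid points. By uniform continuity it is within $\eta+o(1)$ of $H_L$ as the mesh tends to zero. Approximate the $M_k$ uniformly by polynomials and apply {\bf (i)}. Replacing $H_L$ by $H$ costs at most $\omega_H(L)$. \quad$\blacksquare$

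\subsection{Proof of Lemma \ref{gluing}}

The matrices $G_1YG_2$ form a linear space. By duality, the distance from $G_0$ to this space is $\tr(ZG_0)$ for some matrix $Z$ with $\sum_{j,i}|Z_{ji}|\le1$ and $\tr(ZG_1YG_2)=0$ for all $Y$. The last condition means that $G_2ZG_1=0$.

We factor $Z=BA$ through the Euclidean space with basis ${\bf e}_{(j,i)}$, by setting
\[
(A{\bf v})_{(j,i)}:=|Z_{ji}|^{1/2}v_i,\qquad B{\bf e}_{(j,i)}:=\operatorname{sign}(Z_{ji})|Z_{ji}|^{1/2}{\bf e}_j .
\]
For any $G$, the square matrix $\widehat G:=AGB$ has entries $\pm|Z_{ji}|^{1/2}G_{ij'}|Z_{j'i'}|^{1/2}$, so its Frobenius norm satisfies $\|\widehat G\|_F\le\|G\|_\infty$. Moreover, $\tr\widehat G_0=\tr(ZG_0)$ and $\widehat G_2\widehat G_1=AG_2ZG_1B=0$.

Let $\Pi$ be the orthogonal projection onto the range of $\widehat G_1$. Then $\widehat G_2\Pi=0$ and $(\mathbb I-\Pi)\widehat G_1=0$. Hence the two matrices
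\[
\widehat G_0\Pi=(\widehat G_0-\widehat G_2)\Pi\qquad\text{and}\qquad(\mathbb I-\Pi)\widehat G_0=(\mathbb I-\Pi)(\widehat G_0-\widehat G_1)
\]
have Frobenius norms at most $\|G_0-G_2\|_\infty$ and $\|G_0-G_1\|_\infty$. Both have rank at most $r$, and their traces add up to $\tr\widehat G_0$. Since $|\tr T|\le\sqrt r\,\|T\|_F$ when $T$ has rank at most $r$, the result follows. \quad$\blacksquare$

\subsection{Proof of Theorem \ref{direct}}

We may assume that $K=1$. Let $f=H_L|_{X^L}$ with $X$ finite, and put
\[
\vartheta:=1-\frac1{2\alpha}=2^{-\beta},\qquad\eta_0:=r^{-\alpha},\qquad\eta_{n+1}:=5\eta_n^\vartheta .
\]
We claim that for any set of at most $2^n$ consecutive cuts there is an array $g$ with rank at most $r$ at all of them and $\|f-g\|_\infty\le\eta_n$. For $n=0$ this follows from \eqref{restriction}.

Assume the claim for $n$. If $\eta_n\ge1$, then $g=0$ proves it for $n+1$, because $\|f\|_\infty\le d_0(H)\le1$. Otherwise, split the given cuts into those at most $k$ and those greater than $k$, with at most $2^n$ in each part. Let $g_1$ and $g_2$ be the arrays given by the claim for the two parts. Let $s:=\lceil\eta_n^{-1/\alpha}\rceil-1$. By \eqref{restriction} there is $g_0$ with $\rk_kg_0\le s$ and $\|f-g_0\|_\infty\le\eta_n$. Apply Lemma \ref{gluing} to the unfoldings $G_0,G_1,G_2$ of these arrays at the cut $k$, and let $g$ be the array with unfolding $G_1YG_2$. Then
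\[
\|f-g\|_\infty\le\eta_n+4\sqrt s\,\eta_n\le5\eta_n^{\vartheta}.
\]
Every column of $G_1YG_2$ is a linear combination of columns of $G_1$. Fixing the variables $x_{j+1},\ldots,x_k$ shows that the same is true for the unfoldings of $g$ and $g_1$ at any cut $j\le k$, so $\rk_jg\le\rk_jg_1$. The same argument for rows gives $\rk_jg\le\rk_jg_2$ for $j>k$. This proves the claim.

Finally, $\eta_n\le5^{1/(1-\vartheta)}\eta_0^{\vartheta^n}=25^\alpha r^{-\alpha\vartheta^n}$. The choice $n=\lceil\log_2L\rceil$ covers the cuts $1,\ldots,L-1$ and has $\vartheta^n\ge(2L)^{-\beta}$. Lemma \ref{realization}{\bf (ii)} concludes the proof. \quad$\blacksquare$

\subsection{Proof of Proposition \ref{hard}}

\paragraph{A multiplicative bound for the widths.}
For $\alpha\ge1/2$ let $\tau:=2/(2\alpha+1)\in(0,1]$. Fix a cut. For a complex function $f$ of finitely many bits, define
\[
\nu(f):=\inf\Big\{\sum_i\sigma_i^\tau\ :\ f=\sum_i\sigma_i\phi_i\psi_i,\quad\sigma_i\ge0,\quad|\phi_i|,|\psi_i|\le1\Big\},
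\]
where the sums are finite, $\phi_i$ depends on the bits before the cut, and $\psi_i$ on those after it. This is the $\tau$-th power of Grothendieck's $\tau$-nuclear quasi-norm \cite{Gr}. Clearly
\[
\nu(f\pm g)\le\nu(f)+\nu(g),\qquad\nu(fg)\le\nu(f)\nu(g).
\]
If $f$ is {\bfi one-sided}, that is, if it depends only on the bits on one side of the cut, then $\nu(f)\le\|f\|_\infty^\tau$. The next lemma is an instance of Maurey's sampling argument \cite{Pi}.

\begin{lemma}\label{maurey}
Let $f$ depend on $\mathfrak n$ bits and let $r\ge0$. Then $\operatorname{Re}f$ is within
$8^\alpha\sqrt{2(\mathfrak n+1)}\,\nu(f)^{1/\tau}(r+1)^{-\alpha}$
of a real function of rank at most $r$ at the cut.
\end{lemma}

\noindent{\bf Proof.} Take a representation with $\sigma_1\ge\sigma_2\ge\cdots$ and $\sum\sigma_i^\tau=A^\tau$. Since $\|f\|_\infty\le A$, the zero function works for $r<4$. Otherwise let $k:=\lfloor r/4\rfloor\ge(r+1)/8$. We have $\sigma_k\le Ak^{-1/\tau}$, so
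\[
\sigma:=\sum_{i>k}\sigma_i\le\sigma_k^{1-\tau}A^\tau\le Ak^{1-1/\tau}.
\]
Keep the first $k$ terms. Replace the others, if $\sigma>0$, by $\sigma$ times the average of $k$ products $\phi_i\psi_i$, $i>k$, drawn independently with probabilities $\sigma_i/\sigma$. By Hoeffding's inequality, at a given input the real part of the error exceeds $\sigma\sqrt{2(\mathfrak n+1)/k}$ in absolute value with probability at most $2e^{-\mathfrak n-1}<2^{-\mathfrak n}$. Some draw therefore works for all inputs. The real part of the approximation has rank at most $4k$, and $1/2-1/\tau=-\alpha$. \quad$\blacktriangledown$

\paragraph{The building blocks.}
Now let $\alpha>1/2$ and note that $2(1-\tau)/\tau=2\alpha-1$. By the hypothesis on $h$, we can fix an integer $Q\ge1$ with
\begin{equation}\label{choiceQ}
2(1-\tau)(m-1)(Q+1)<\tau hQ.
\end{equation}
Let $D$ be large. We group the letters into pairs ${\bf s}_k=({\bf u}_k,{\bf v}_k)\in\{0,1\}^{2D}$, $k\in\Z$, and allow a cut between any two consecutive bits. The {\bfi window} $k$ consists of the pairs ${\bf s}_k,\ldots,{\bf s}_{k+Q}$. It is {\bfi broken} if they are not all equal.

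The first block is an equality test of small bias, as in \cite{NN}. Let $M:=\exp(\log^3D)$ and $R:=\lceil2M^2(2DQ+1)\rceil$. By Hoeffding's inequality and a union bound, there are $R$ characters of $\mathbb F_2^{2DQ}$ whose average $\gamma$ satisfies $|\gamma|\le1/M$ away from zero. With addition modulo $2$, put
\[
\gamma_k:=\gamma({\bf s}_k+{\bf s}_{k+1},\ldots,{\bf s}_{k+Q-1}+{\bf s}_{k+Q}).
\]
Then $|\gamma_k|\le1/M$ if the window $k$ is broken, and $\gamma_k=1$ otherwise. Characters factor across any cut, so $\nu(\gamma_k)\le R^{1-\tau}$.

The second block is an approximate $D$-th root of the parity. Let $x:=\langle{\bf u},{\bf v}\rangle/D\in[0,1]$. A Taylor polynomial of $\exp({\rm i}\pi x)$ of degree $O(\log D)$ has error at most $1/(16D)$ on $[0,1]$. Let $\zeta({\bf u},{\bf v})$ be this polynomial divided by $1+1/(16D)$. Then $|\zeta|\le1$ and $|\zeta-\exp({\rm i}\pi x)|\le1/(8D)$, so
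\begin{equation}\label{root}
\big|\zeta({\bf u},{\bf v})^D-(-1)^{\langle{\bf u},{\bf v}\rangle}\big|\le1/8.
\end{equation}
As $\nu(x)\le D$, we have $\nu(\zeta)\le\exp(C_1\log^2D)$ at every cut, with $C_1$ an absolute constant.

The third block is a polynomial. With $\varphi(a,c):=\sum_{i=0}^{m-1}a^ic^{m-1-i}$, let
\begin{equation}\label{mu}
\mu(a,z,c;\Gamma):=\Gamma c^m+(z-\Gamma c)\varphi(a,c)=\Gamma a^m+(z-\Gamma a)\varphi(a,c).
\end{equation}
For $\Gamma=1$ this is the secant of $z\mapsto z^m$ through $a$ and $c$. It equals $z^m$ when $a=z=c$, and yet it is affine in $z$, independent of $a$ when $z=c$, and independent of $c$ when $z=a$. We shall use that $\mu$ is a signed sum of at most $3m$ monomials, each of which contains exactly one factor $z$ or $\Gamma$.

\paragraph{The recursion.}
We apply \eqref{mu} at $\ell$ geometrically spaced distances, so that each discrepancy in the input is charged for only one of them. This use of many scales was suggested by the logarithmic degree bound for the induction principle in \cite{BP}.

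The {\bfi group} $K\in\Z$ of level $n$ is the set of windows $J_{n,K}:=[KQb^n,(K+1)Qb^n)\cap\Z$. We define functions $f_{n,K}$ and $\Gamma_{n,K}$ of the pairs in these windows, which for fixed $n$ are translates of $f_{n,0}$ and $\Gamma_{n,0}$. Let $\rho_j:=2^{j+2}-4$, so that $\rho_1=4$ and $\rho_{j+1}=2\rho_j+4$. Put
\[
\Gamma_{n,0}:=\prod_{k\in J_{n,0}}\gamma_k^{(h+\ell)^n},\qquad
f_{0,0}:=\zeta({\bf s}_0)\Gamma_{0,0},\qquad
f_{n+1,0}:=\prod_{K=0}^{b-1}\Big(f_{n,K}^{\,h}\prod_{j=1}^\ell\mu_{K,j}\Big),
\]
where
\[
\mu_{K,j}:=\begin{cases}
\mu(f_{n,K-\rho_j},f_{n,K},f_{n,K+\rho_j};\Gamma_{n,K})&\text{if }1\le K-\rho_j\text{ and }K+\rho_j\le b-2,\\
f_{n,K}&\text{otherwise.}
\end{cases}
\]
In the first case we call $K-\rho_j$ and $K+\rho_j$ the left and right {\bfi ends} of $\mu_{K,j}$. This case occurs $\mathfrak m:=\sum_{j=1}^\ell(b-2-2\rho_j)\ge(\ell-1)b$ times. We set
\[
\Lambda:=1+\frac{(m-1)\mathfrak m}{(h+\ell)b},\qquad D_n:=\big((h+\ell)b\Lambda\big)^n .
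\]
Then $D_n$ is an integer and $\Lambda$ satisfies the bound in the statement.

Let $C_0:=\ell b\log(3m)$ and define
\begin{align*}
A_0&:=(1-\tau)\log R+C_1\log^2D,&A_{n+1}&:=(h+\ell)A_n+C_0,\\
B_0&:=\log M,&B_{n+1}&:=(h+\ell)B_n-C_0.
\end{align*}
Then $A_0\le A_n/(h+\ell)^n\le A_0+C_0$ and $B_0-C_0\le B_n/(h+\ell)^n\le B_0$. As $D\to\infty$ we have $B_0\to\infty$ and $A_0/B_0\to2(1-\tau)$. Hence \eqref{choiceQ} implies, for all large $D$ and all $n$, that
\begin{equation}\label{balance}
0<(m-1)(Q+1)A_n\le\tau hQB_n.
\end{equation}

\begin{lemma}\label{induction}
For all large $D$, and all $n\ge0$ and $K\in\Z$:
\begin{description}
\item[(a)] $|f_{n,K}|\le1$. If no window of $J_{n,K}$ is broken, then $f_{n,K}=\zeta({\bf s})^{D_n}$, where ${\bf s}$ is the common value of the pairs.
\item[(b)] If ${\bf s}_k\ne{\bf s}_{k+1}$ and $T$ is the set of the $Q$ windows that contain both positions, then $|f_{n,K}|\le\exp(-B_n|T\cap J_{n,K}|)$.
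\item[(c)] For any cut, let $S$ be the set of windows with bits on both sides of it. Then $\nu(f_{n,K})\le\exp(A_n|S\cap J_{n,K}|)$.
\end{description}
\end{lemma}

\noindent{\bf Proof.} The properties of $\gamma_k$ and $\zeta$ give the case $n=0$. They also show that every $\Gamma_{n,K}$ satisfies the three inequalities. We pass from $n$ to $n+1$ for the group $J:=J_{n+1,0}$, writing $f_K,\Gamma_K,J_K$ for the objects of level $n$.

If no window of $J$ is broken, then all the $f_K$ equal $\zeta({\bf s})^{D_n}$ and all the $\Gamma_K$ equal $1$. By \eqref{mu}, $f_{n+1,0}$ is this value raised to the power $(h+\ell)b+(m-1)\mathfrak m$, which gives $\zeta({\bf s})^{D_{n+1}}$. Otherwise some set $T$ as in {\bf (b)} meets $J$. For any such $T$, the bound $|\mu_{K,j}|\le3m\max(|f_K|,|\Gamma_K|)$ gives
\[
|f_{n+1,0}|\le\exp\big(C_0-(h+\ell)B_n|T\cap J|\big)\le\exp(-B_{n+1}|T\cap J|).
\]
This proves {\bf (a)} and {\bf (b)}.

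We now prove {\bf (c)}. The set $S$ is a nonempty interval of at most $Q+1$ windows. If it misses $J$, then $f_{n+1,0}$ is one-sided and {\bf (a)} suffices. Otherwise choose $K_0$ with $S\subset J_{K_0}\cup J_{K_0+1}$, and call these two groups {\bfi active}. For every other group, $f_K$ and $\Gamma_K$ are one-sided and have $\nu\le1$. A factor with no active end therefore satisfies
\begin{equation}\label{noactive}
\nu(\mu_{K,j})\le3m\exp(A_n|S\cap J_K|).
\end{equation}
For each $j$, at most two factors $\mu_{K,j}$ have an active left end. To them we assign
\[
\mathcal Z_j^+:=[K_0+\rho_j-1,\,K_0+2\rho_j+2]\cap[0,b-1],\qquad\Phi:=\prod_{K'\in\mathcal Z_j^+}f_{K'}^{\,h}.
\]
By \eqref{mu}, such a factor has the form
\[
\mu_{K,j}=\Gamma_Kf_{K+\rho_j}^m+\Delta_K\varphi_K,\qquad
\Delta_K:=f_K-\Gamma_Kf_{K+\rho_j},\qquad\varphi_K:=\varphi(f_{K-\rho_j},f_{K+\rho_j}).
\]
The first summand, $\Delta_K$, and $\Phi$ depend only on bits after the cut, while
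\[
\nu(\varphi_K)\le m\exp\big((m-1)A_n|S\cap J_{K-\rho_j}|\big).
\]
Consider an input at which $\Delta_K\ne0$. By {\bf (a)}, some window in the groups $K,\ldots,K+\rho_j$ is broken. There is thus a set $T$ as in {\bf (b)} contained in the groups $K-1,\ldots,K+\rho_j+1$, all of which belong to $\mathcal Z_j^+$. Then {\bf (b)} gives $|\Phi|\le\exp(-hQB_n)$ at that input. Consequently
\[
\nu(\Phi\Delta_K)\le2\exp(-\tau hQB_n).
\]
Expand the product of $\Phi$ with the one or two factors under consideration. Every term that contains some $\varphi_K$ contains $\Phi\Delta_K$, and the exponents in the bounds for the $\varphi_K$ add up to at most $(m-1)(Q+1)A_n$. By \eqref{balance}, the product has $\nu\le1+2m$ if there is one factor, and $\nu\le(1+2m)^2$ if there are two.

The factors with an active right end are treated in the same way, with the second expression in \eqref{mu} and
\[
\mathcal Z_j^-:=[K_0-2\rho_j-1,\,K_0-\rho_j+2]\cap[0,b-1].
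\]
Since $\rho_1=4$ and $\rho_{j+1}=2\rho_j+4$, the $2\ell$ sets $\mathcal Z_j^\pm$ are pairwise disjoint and contain no active group. Hence no $f_K^{\,h}$ is used twice, and each factor with an active end costs at most $3m$. Using \eqref{noactive} for the other $\mu_{K,j}$, and {\bf (c)} at level $n$ for the unused $f_K^{\,h}$, we obtain
\[
\nu(f_{n+1,0})\le\exp\big(C_0+(h+\ell)A_n|S\cap J|\big)\le\exp(A_{n+1}|S\cap J|).\quad\blacktriangledown
\]

\paragraph{End of the proof.}
The integer $D_n$ does not depend on $D$, so we may take $D:=PD_n=E(b\Lambda)^n$, which is large when $n$ is. Let $F:=\operatorname{Re}(f_{n,0}^P)$. It depends on $L=2Q(b^n+1)$ letters, and it is a parity array by {\bf (a)} and \eqref{root}. By {\bf (c)}, at every cut
\[
\log\nu(f_{n,0}^P)\le P(Q+1)A_n=O(E\log^3D).
\]
Lemma \ref{maurey}, with $\mathfrak n=LD=O(D^2)$, gives the bound on $\delta_r(F)$. \quad$\blacksquare$

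\subsection{Proof of Theorems \ref{main} and \ref{secondorder}}

Since $N^{\bf Z}_H\le N_H$, it is enough to prove the upper bounds for $N_H$ and the lower bounds for $N_H^{\bf Z}$, with ${\bf Z}$ as in \eqref{sticky}.

\paragraph{Upper bounds.}
Choose $L=O(\log1/\epsilon)$ with $\omega_H(L)\le\epsilon/2$. If $\alpha>1/2$, Theorem \ref{direct} gives $e_{Lr}(H)\le\epsilon$ for some $r$ with $\log r=O(L^\beta\log1/\epsilon)$. This proves {\bf (ii)}.

For {\bf (i)}, let $\eta:=\epsilon/(8L)$, take $r=O(\eta^{-1/\alpha})$ with $d_r(H)\le\eta$, and let $f=H_L|_{X^L}$. In the $k$-th unfolding of $f$, choose a maximal set $\mathcal P_k\subset X^k$ of rows at mutual distances greater than $4\eta$. The corresponding rows of a rank $r$ approximation are more than $2\eta$ apart, so comparing volumes gives $|\mathcal P_k|\le(2+\|H\|_\infty/\eta)^r$. Starting from the empty word $\pi_0$, let $\pi_k\in\mathcal P_k$ index a row nearest to the row $(\pi_{k-1},x_k)$, and put $g(x):=f(\pi_{L-1},x_L)$. Then $\|f-g\|_\infty\le4\eta L$ and $\rk_kg\le|\mathcal P_k|$ for $0<k<L$. Lemma \ref{realization} yields $\log N_H(\epsilon)=O(\eta^{-1/\alpha}\log1/\eta)$, as required.

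\paragraph{From parity arrays to a filter.}
Let $F_n$, $n\ge n_0\ge1$, be $(L_n,D_n')$-parity arrays and let $a_n>0$ be summable. Divide $[\frac1{n+1},\frac1n]$ into equal cells, one for each letter $x$ of $F_n$. Let $\chi_{n,x}$ be the trapezoidal function that is $1$ on the middle half of that cell and $0$ outside its interior. Define
\begin{equation}\label{assembly}
H({\bf z}):=\sum_na_n\sum_{x_1,\ldots,x_{L_n}}F_n(x_1,\ldots,x_{L_n})\prod_{k=1}^{L_n}\chi_{n,x_k}(z_{1-k}).
\end{equation}

\begin{lemma}\label{filter}
The functional \eqref{assembly} has fading memory, and:
\begin{description}
\item[(a)] $\omega_H(L)\le2\sup\{a_n:L_n>L\}$, where $\sup\emptyset=0$.
\item[(b)] $d_r(H)\le\sum_na_n\delta_{r_n}(F_n)$, where $r_n:=\lfloor r/(2n^2(L_n+1))\rfloor$.
\item[(c)] If $(N+1)^{L_n}\le2^{D_n'}$, then $e_N^{\bf Z}(H)\ge a_n2^{-L_n/2}/(32n^2)$.
\end{description}
\end{lemma}

\noindent{\bf Proof.} The $n$-th term is continuous, is bounded by $a_n$, has memory $L_n$, and vanishes unless $\frac1{n+1}<z_0<\frac1n$. This gives fading memory and {\bf (a)}.

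For {\bf (b)}, split the rows of the Hankel matrix of the $n$-th term into $L_n+1$ classes, according to whether the word has length $0,\ldots,L_n-1$, or at least $L_n$. In each class replace $F_n$ by its best approximation of rank $r_n$ at the corresponding cut. The error is at most $a_n\delta_{r_n}(F_n)$, and $\sum_n(L_n+1)r_n\le r$.

For {\bf (c)}, write $L=L_n$ and $D=D_n'$. Consider the event that $\xi_{1-L}=\xi_{2-L}=0$, that $\xi_t=1$ for $2-L<t\le0$, and that $U_{1-L}$ and $U_{2-L}$ lie in middle halves of cells of $[\frac1{n+1},\frac1n]$. Its probability is at least $2^{-L}(8n^2)^{-2}$. Condition on this event, on $(Z_t)_{t\le-L}$, and on the positions of $U_{1-L}$ and $U_{2-L}$ relative to the centers of their cells. The letters ${\bf u},{\bf v}$ of the cells of $Z_0,Z_{-1}$ are then independent and uniform, and $H({\bf Z})=a_nF_n({\bf u},{\bf v},{\bf u},\ldots)$.

Expanding \eqref{product} over its $L-1$ intermediate indices writes the output of a SAS as a sum of $(N+1)^{L-1}\le2^{D-1}$ products of a function of ${\bf u}$ and a function of ${\bf v}$. The matrix $((-1)^{\langle{\bf u},{\bf v}\rangle})$ has $2^D$ singular values equal to $2^{D/2}$. Its root mean square distance to any matrix of rank at most $2^{D-1}$ is therefore at least $1/\sqrt2$. The conditional error is thus at least $a_n(1/\sqrt2-1/4)\ge a_n/4$. \quad$\blacktriangledown$

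\paragraph{The lower bound in (i).}
For letters in $\{0,1\}^D$ with $D=2^n$, let
\[
F_n({\bf u},{\bf v},{\bf u}'):={\bf 1}_{\{{\bf u}={\bf u}'\}}(-1)^{\langle{\bf u},{\bf v}\rangle}={\bf 1}_{\{{\bf u}={\bf u}'\}}(-1)^{\langle{\bf u}',{\bf v}\rangle}.
\]
This is a $(3,D)$-parity array. The indicator is an average of characters, and at each cut between letters one of the two signs is one-sided. So $\nu(F_n)\le1$ for $\tau=1$, and Lemma \ref{maurey} gives $\delta_r(F_n)=O(\sqrt{D/(r+1)})$. Since also $\delta_r(F_n)\le1$, we have $\delta_r(F_n)=O((D/(r+1))^\alpha)$ for $\alpha\le1/2$.

Take $a_n:=n^{-3}2^{-\alpha n}$. By Lemma \ref{filter}, $H$ has memory $3$ and $d_r(H)=O(r^{-\alpha}\sum_nn^{2\alpha-3})=O(r^{-\alpha})$. Moreover, $e^{\bf Z}_N(H)\ge n^{-5}2^{-\alpha n}/100$ whenever $\log_2(N+1)\le2^n/3$. Choosing the largest $n$ for which this bound exceeds $\epsilon$ proves the claim.

\paragraph{The lower bound in (iii).}
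Take parameters in Proposition \ref{hard} with $h+\ell\le b$. Let $F_n$ be the array obtained with $P=\lceil(b/(h+\ell))^n\rceil$, so that $b^n\le E\le2b^n$ and $\log D=O(n)$. Let $a_n:=\exp(-n^4b^n)$, and take $n_0$ so large that $a_n\le\exp(-L_n)$ for $n\ge n_0$. By Lemma \ref{filter}, $\omega_H(L)\le2\exp(-L)$ and
\[
d_r(H)\le r^{-\alpha}\sum_na_n\exp\big(O(n^3b^n)\big)\big(2n^2(L_n+1)\big)^\alpha=O(r^{-\alpha}),
\]
so $H\in\mathcal H_\alpha$. By part {\bf (c)} there is $c>0$ such that, for large $n$,
\begin{equation}\label{stage}
e_N^{\bf Z}(H)\ge\exp(-2n^4b^n)\qquad\text{whenever}\quad\log(N+1)\le c(b\Lambda)^n.
\end{equation}
The largest $n$ with $\exp(-2n^4b^n)>\epsilon$ satisfies $b^n=(\log1/\epsilon)^{1-o(1)}$. This gives the lower bound with
\[
\kappa:=\log_b\Lambda=\frac{\log_2\Lambda}{\ell+4}.
\]
It remains to choose the parameters. Let $x:=1/(2\alpha-1)$, so that $\beta=\log_2(1+x)$.

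If $\alpha\le9/2$, take $\ell=2$, $h=62$, and $m=\lceil62x\rceil$. Since $x\ge1/8$, we have $m-1\ge54x$ and $\Lambda\ge1+\frac{54}{64}x\ge(1+x)^{54/64}$. Hence $\kappa\ge\frac{54}{384}\beta>\beta/8$.

If $\alpha>9/2$, take $m=2$, $h=\lfloor2\alpha\rfloor$, and $\ell=\lceil\sqrt\alpha\,\rceil\ge3$. Then $h+\ell\le2\ell^2+\ell\le b$. From $u/(1+u)\le\log(1+u)\le u$ we get
\[
\frac\kappa\beta\ge\frac{\ell-1}{\ell+4}\cdot\frac{2\alpha-1}{2\alpha-1+2\ell}.
\]
The right-hand side is at least $\frac27\cdot\frac12$ and tends to $1$ as $\alpha\to\infty$. Finally, $\kappa\le\beta$ by part {\bf (ii)}. \quad$\blacksquare$

\subsection{Proof of Corollary \ref{variants}}

{\bf (i)} As the $k$-th term of \eqref{assembly}, $k\ge1$, use a single array $F$ of length $L$, with its amplitude $a$, from the proof of Theorem \ref{main}{\bf (iii)} with $\alpha=k$. Choose its level $n$ so large that $a\le\exp(-L-k)$, that
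\[
a\,\delta_r(F)\big(2k^2(L+1)\big)^k\le2^{-k}(r+1)^{-k}\qquad\text{for all }r\ge0,
\]
and that, as in \eqref{stage}, Lemma \ref{filter}{\bf (c)} gives $e_N(H)\ge N^{-1/k}$ for some $N\ge k$. In Lemma \ref{filter}{\bf (b)}, the $k$-th summand is at most $2^{-k}r^{-k}$, and it vanishes for large $r$ because $F$ is a finite array. Hence $H\in\mathcal H_\alpha$ for all $\alpha$.

{\bf (ii)} Keep the parameters $m,\ell,h$ chosen above, but take $P=\lceil(b^2\Lambda/(h+\ell))^n\rceil$. Then $E$ is within a factor $2$ of $(b^2\Lambda)^n$, and $\log D=O(n)$. Split each letter into $\lceil D/E\rceil$ strings of $E$ bits, padding with unused bits. This turns $F$ into an array of length $L'=O(E)$ over $\{0,1\}^E$, with the same bound on $\delta_r$.

Form \eqref{assembly} from these arrays, with $a_n:=\exp(-n^4E)$. Parts {\bf (a)} and {\bf (b)} of Lemma \ref{filter} do not use the parity property, so $H\in\mathcal H_\alpha$. The functions $\chi_{n,x}$ have slopes $O(n^22^E)$. The $n$-th term thus has Lipschitz constant $O(a_nn^22^{E+L'})$ for $\|\cdot\|_w$, and these constants are summable.

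Finally, consider the inputs that spell ${\bf u},{\bf v},{\bf u},\ldots$ with centers of cells, after a fixed past. Multiply together the matrices in \eqref{product} that belong to the same original letter. The rank argument in Lemma \ref{filter} then gives $e_N(H)\ge a_n/4$ whenever $(N+1)^L\le2^D$. Here $D/L\ge E\Lambda^n/C$, and $\Lambda^n$ is of order $E^{\kappa/(2+\kappa)}$. We conclude as after \eqref{stage}. \quad$\blacksquare$

\subsection{Proof of Theorem \ref{markov}}

The variables $X_k:=Z_{1-k}$, $k\ge1$, form a Markov chain, since the Markov property is invariant under time reversal. Let $\mathcal F_k:=\sigma(X_1,\ldots,X_k)$. Let $f$ be the value of $H_L$ at $X_1,\ldots,X_L$ rounded to a fine grid, so that $|H({\bf Z})-f|\le\omega_H(L)+o(1)$ as the mesh tends to zero. By \eqref{restriction}, for $0<k<L$ there are bounded Borel functions ${\bf u}_k(X_1,\ldots,X_k)$ and ${\bf v}_k(X_{k+1},\ldots,X_L)$, with values in $\R^r$, such that $g_k:={\bf u}_k^\top{\bf v}_k$ satisfies $|f-g_k|\le d_r(H)$.

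Let $C_k:={\rm E}[{\bf v}_k{\bf v}_k^\top\mid\mathcal F_k]$. For $\eta>0$ define an operator on $L^2$ by
\[
\Pi_k\psi:={\bf v}_k^\top(C_k+\eta\mathbb I)^{-1}{\rm E}[{\bf v}_k\psi\mid\mathcal F_k].
\]
It is self-adjoint, and $0\le\Pi_k\le\mathbb I$ by the conditional Cauchy-Schwarz inequality. The difference $g_k-\Pi_kg_k=\eta{\bf v}_k^\top(C_k+\eta\mathbb I)^{-1}{\bf u}_k$ has mean square at most $\eta\,{\rm E}\|{\bf u}_k\|^2$. Hence $\|f-\Pi_kf\|_{L^2}\le d_r(H)+O(\sqrt\eta)$ and, by telescoping,
\[
\|f-\Pi_{L-1}\cdots\Pi_1f\|_{L^2}\le\sum_{k=1}^{L-1}\|f-\Pi_kf\|_{L^2}\le L\,d_r(H)+O(\sqrt\eta).
\]
We have $\Pi_1f=M_1(X_1){\bf v}_1$ for a bounded Borel row vector $M_1$. The operator $\Pi_k$ commutes with multiplication by bounded $\mathcal F_k$-measurable functions. By the Markov property, $C_k$ and ${\rm E}[{\bf v}_k{\bf v}_{k-1}^\top\mid\mathcal F_k]$ depend only on $X_k$. Applying $\Pi_k$ componentwise therefore gives $\Pi_k{\bf v}_{k-1}=M_k(X_k){\bf v}_k$, with $M_k$ bounded and Borel. Thus
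\[
\Pi_{L-1}\cdots\Pi_1f=M_1(X_1)\cdots M_L(X_L),\qquad M_L:={\bf v}_{L-1},
\]
where for $L=1$ we simply take $M_1=f$. Each $M_k$ is the limit, almost everywhere for the law of $X_k$, of a uniformly bounded sequence of polynomials on $I$. Dominated convergence and Lemma \ref{realization}{\bf (i)} give the first claim. The second follows by taking $L=O(\log1/\epsilon)$ and $r=O((L/\epsilon)^{1/\alpha})$. \quad$\blacksquare$

\end{document}
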